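# Recoil and the Safeguard in Signed Multi-Step Inertial Methods for Split Common Null Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the multi-step inertial self-adaptive method of Abass for split common null point and fixed point problems in real Hilbert spaces. Its inertial coefficients may have either sign, and a safeguard keeps the inertial displacement below a tolerance $\epsilon_t=o(\beta_t)$, where $\beta_t$ is the viscosity parameter. We ask what happens when the safeguard is loosened. Assuming that $\beta_t\to0$ and that $1/\beta_t$ has bounded increments, we find the sharp order of the tolerance for every bounded star-shaped set of coefficient vectors, in the worst case over problems and admissible parameters. The order can be improved exactly when a particle that is pushed once, and then moves by inertia alone, keeps a uniformly bounded speed and never gets behind its starting point. For a box of coefficients, this means that the side lengths add up to at most one. We also show that the safeguard can cause divergence. One fixed three-step method converges strongly on every admissible problem, both with $\epsilon_t=o(\beta_t)$ and with no safeguard. Yet for each tolerance $\epsilon_t=\beta_t^a$, $0<a<1$, it has an unbounded orbit on some planar problem.

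**Keywords** Split common null point problem, demimetric mapping, multi-step inertia, safeguard, strong convergence

**MSC(2010)** 47H05, 47H09, 47J25.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces and let $B_j:\mathcal H_1\to\mathcal H_2$ be bounded linear operators. The split common null point problem of Byrne *et al.* [4], with a fixed point constraint added, asks for a point of
$$\Gamma=\{x\in\mathcal H_1:\ \Psi_ix=0,\ U_ix=x\ \ (1\le i\le r),\quad \Delta_j(B_jx)=0\ \ (1\le j\le m)\}.\tag{1.1}$$

In 2025, Abass [1] treated inverse strongly monotone $\Psi_i,\Delta_j$ and demimetric $U_i$ by the method
$$w_t=q_t+\sum_{i=1}^s\xi_{i,t}(q_{t-i+1}-q_{t-i}),\qquad q_{t+1}=\beta_t\phi(w_t)+(1-\beta_t)S_tw_t.\tag{1.2}$$
Here $\phi$ is a contraction, as in Moudafi's viscosity method [13], and $S_t$ consists of forward steps with self-adaptive sizes in the style of López *et al.* [10]. The coefficients may have either sign. They are subject to the safeguard
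$$\max_i|\xi_{i,t}|\cdot\sum_{i=1}^s\|q_{t-i+1}-q_{t-i}\|\le\epsilon_t,\tag{1.3}$$
with $\epsilon_t=o(\beta_t)$. The inertial term is then negligible against the viscosity term, and the convergence proof uses only its length.

More is known for a single nonnegative coefficient. When it stays bounded away from $1$, Alvarez and Attouch [2] obtained weak convergence of the inertial proximal method from summability of the second-order quantity $\xi_t\|q_t-q_{t-1}\|^2$. Maingé [11] combined such inertia with viscosity-type regularization. A square-root tolerance is therefore to be expected in that case, and the second-order expansion that we use goes back to [2]. Conditions on the parameters alone are studied in [6, 12].

For several steps, Liang, Fadili and Peyré [8] allowed negative coefficients in nonconvex minimization, and Dong *et al.* [7] treated the inertial terms as perturbations. Combettes and Glaudin [5] gave sufficient conditions for convergence of iterations on the affine hull of the orbit. These works leave the following question unanswered.

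**Question.** For which signed multi-step coefficients can (1.3) be loosened, and by how much? If a method converges without the safeguard, is imposing it at least harmless?

Theorem 3.1 answers the first part for every bounded star-shaped set of coefficient vectors, provided $\beta_t\to0$ and $1/\beta_t$ has bounded increments. Unless every extrapolation is a convex combination, the sharp worst-case tolerance is either $o(\sqrt{\beta_t})$ or $o(\beta_t)$. For sets with negative entries the choice is decided by a property that we call *recoil*, which can occur even when the inertial recursion is exponentially stable.

Theorem 3.2 answers the second part in the negative. It is familiar in control theory that switching can destabilize a system [9]. Here the safeguard itself does the switching.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_D$ for the projection onto a closed convex set $D$, $x^\pm=\max\{\pm x,0\}$, and $|\boldsymbol\xi|=\max_i|\xi_i|$ for $\boldsymbol\xi\in\mathbb R^s$.

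**Definition 2.1.** A mapping $\Psi$ is *$\lambda$-inverse strongly monotone* ($\lambda$-ism), with $\lambda>0$, if $\langle\Psi x-\Psi y,x-y\rangle\ge\lambda\|\Psi x-\Psi y\|^2$ for all $x,y$. A mapping $U$ with $Fix(U)\ne\emptyset$ is *$\varphi$-demimetric*, with $\varphi<1$, if
$$\langle x-y,x-Ux\rangle\ge\tfrac{1-\varphi}2\|x-Ux\|^2\qquad\text{for all }x\text{ and all }y\in Fix(U).$$
A mapping $F$ is *demiclosed at $0$* if $x_k\rightharpoonup x$ and $Fx_k\to0$ imply $Fx=0$.

An ism mapping is Lipschitz and demiclosed at $0$, and its zero set is closed and convex. The fixed point set of a demimetric mapping is closed and convex [14].

**Definition 2.2.** A *coefficient set* is a nonempty bounded set $K\subset\mathbb R^s$ such that $\vartheta K\subset K$ for $0\le\vartheta\le1$. Put $R=\sup_{\boldsymbol\xi\in K}|\boldsymbol\xi|$. A *free motion* of $K$ is a real sequence with
$$g_n=0\ \ (n<0),\qquad g_0=1,\qquad g_n=\sum_{i=1}^s\xi_{i,n}g_{n-i}\ \ (n\ge1),$$
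where each $\boldsymbol\xi_n=(\xi_{1,n},\dots,\xi_{s,n})$ belongs to $K$. We call $g_n$ its *velocities* and $x_n=g_0+\dots+g_n$ its *positions*.

The set $K$ has *recoil* if some free motion has a negative position. It is *tame* if it has no recoil and the velocities of all its free motions have a common bound.

The point $w_t$ in (1.2) equals $\sum_{j=0}^sc_jq_{t-j}$, where
$$c_0=1+\xi_1,\qquad c_j=\xi_{j+1}-\xi_j\ \ (0<j<s),\qquad c_s=-\xi_s.$$
Let $\Sigma$ be the set of $\boldsymbol\xi$ for which all $c_j\ge0$. Every coefficient set $K\subset\Sigma$ is tame, because its positions stay in $[0,1]$.

**Example 2.1.** For $s=1$ and $K=[-\frac34,\frac34]$, all velocities decay geometrically. However, the velocities $1,-\frac34,-\frac9{16}$ give $x_2=-\frac5{16}$, so $K$ has recoil.

**Lemma 2.1.** *Let $y_t\ge0$, $\mu\in(0,1]$, $\beta_t\in(0,1)$ and $\sum\beta_t=\infty$. Suppose that for each $\eta>0$ we have $y_{t+1}\le(1-\mu\beta_t)y_t+\eta\beta_t$ for all large $t$. Then $y_t\to0$.*

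**Proof.** For large $t$, $(y_{t+1}-\eta/\mu)^+\le(1-\mu\beta_t)(y_t-\eta/\mu)^+$. Hence $\limsup y_t\le\eta/\mu$. □

**Lemma 2.2.** *Let $K\ne\{0\}$ be a coefficient set.*

*(i) There are a number $\zeta\neq0$ and a finite string of elements of $K$, called the reset string, with the following property. Applied after a velocity $g$, the string ends with the velocity $\zeta g$. From there the motion can be continued as $\zeta g$ times any free motion. No velocity earlier than $g$ is used.*

*(ii) If $K$ has no recoil and $K\not\subset[0,\infty)^s$, then the positions of all free motions have a common bound. In particular, $K$ is tame.*

**Proof.** (i) Let $s_0$ be the largest index at which some $\boldsymbol\xi\in K$ has a nonzero entry, and put $\zeta=\xi_{s_0}$. Use the zero vector $s_0-1$ times and then $\boldsymbol\xi$. The last $s_0$ velocities are now $0,\dots,0,\zeta g$, and no element of $K$ uses older ones.

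(ii) If $\xi_i<0$ for some $\boldsymbol\xi\in K$, then $i-1$ zero vectors followed by $\boldsymbol\xi$ give $g_i<0$. Thus velocities of both signs occur, and we can arrange $\zeta g<0$ in (i). So there is a fixed number $x^\circ$ such that $x^\circ-|\zeta g|x_n$ is a position whenever $x_n$ is. As there is no recoil, $0\le x_n\le x^\circ/|\zeta g|$. □

The next lemma is the main tool. Given $\delta_0>0$ and a sequence $\boldsymbol\xi_t\in K$, a *quiet block* is a set of $s$ consecutive indices on which $|\boldsymbol\xi_t|\le\delta_0$.

**Lemma 2.3.** *Let $K$ be tame. There are $C,\delta_0>0$, depending only on $K$, such that for every sequence $\boldsymbol\xi_t\in K$ and all integers $S\le N$ there are weights $\omega_t\ge0$, $S\le t<N$, with the following properties. Unmarked sums run over $S\le t<N$.*

*(i) $\sum y_t=\sum\omega_t\big(y_t-\sum_{i=1}^{\min\{s,t-S\}}\xi_{i,t}y_{t-i}\big)$ for all real numbers $y_t$.*

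*(ii) $N-S\le C\sum\omega_t$.*

*(iii) $\sum_{t\in E}\omega_t^2\le C\sum\omega_t$ whenever $E\subset[S,N)$ is a singleton or is covered by quiet blocks.*

**Proof.** Define $\Phi(t,k)=0$ for $t<k$, $\Phi(k,k)=1$, and $\Phi(t,k)=\sum_i\xi_{i,t}\Phi(t-i,k)$ for $t>k$. Put $\omega_k=\sum_{k\le t<N}\Phi(t,k)$, so that $\omega_k=0$ for $k\ge N$. For $k<N$ this is a position of a free motion, hence nonnegative.

If $f_t$ denotes the bracket in (i), then $y_t=\sum_{k\ge S}\Phi(t,k)f_k$. Summing over $t$ gives (i). Taking $y_t=1$ gives (ii) with constant $1+sR$.

If $K\not\subset[0,\infty)^s$, the weights are uniformly bounded by Lemma 2.2, and (iii) follows. So let $K\subset[0,\infty)^s$. Then $0\le\Phi\le V$ for a constant $V$, and $\omega_t\ge1$ for $t<N$.

Fix $k$ and write $y_u=\Phi(u,k)$. For $u>t\ge k$, superposition gives
$$y_u=\sum_{j=t+1}^{t+s}\Phi(u,j)f_j,\qquad 0\le f_j=\sum_{i=j-t}^s\xi_{i,j}y_{j-i}\le sR\max_{t-s<n\le t}y_n.\tag{2.1}$$
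Hence $\sum_{t\le u<N}y_u\le V(1+sR)(\omega_t+\dots+\omega_{t+s})$, and so
$$\omega_k^2\le2\sum_{t<N}y_t\sum_{t\le u<N}y_u\le2V(1+sR)\sum_{t<N}\Phi(t,k)(\omega_t+\dots+\omega_{t+s}).$$
It remains to bound $\sum_{k\in E}\Phi(t,k)$ by a constant. For a singleton, $V$ is such a bound.

Choose $\delta_0$ with $s\delta_0(1+s^2RV)\le\frac12$. Let $[a,a+s)$ be a quiet block with $a>k$, and suppose that $y_u\le Y$ for all $u\ge a-s$. Then $y_u\le s\delta_0Y$ on the block, and (2.1) gives $y_u\le s^3RV\delta_0Y$ after it. Thus $y_u\le Y/2$ for all $u\ge a$. By induction, $\Phi(t,k)\le2^{-n}V$ if $(k,t]$ contains $n$ disjoint quiet blocks.

Let $k$ be the $j$-th largest element of $E\cap(-\infty,t]$. At least $j-2s$ elements of $E$ lie in quiet blocks contained in $(k,t]$. A maximal disjoint family of these blocks has at least $(j-2s)/(3s)$ members. Therefore
$$\sum_{k\in E}\Phi(t,k)\le V\sum_{j\ge1}2^{1-j/(3s)}<\infty.\qquad\square$$

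## 3. Main result

We work under the following hypotheses.

**Assumption 1.**

(L1) Each $\Psi_i:\mathcal H_1\to\mathcal H_1$ is $\lambda$-ism, each $\Delta_j:\mathcal H_2\to\mathcal H_2$ is $\theta$-ism, and each $B_j$ is bounded and linear.

(L2) Each $U_i:\mathcal H_1\to\mathcal H_1$ is $\varphi_i$-demimetric, and $I-U_i$ is demiclosed at $0$.

(L3) $\Gamma\ne\emptyset$, and $\phi:\mathcal H_1\to\mathcal H_1$ is a contraction with constant $\kappa<1$. We denote by $p$ the fixed point of $P_\Gamma\circ\phi$.

**Assumption 2.**

(M1) $\beta_t\in(0,1)$, $\beta_t\to0$ and $M:=\sup_t|\beta_{t+1}^{-1}-\beta_t^{-1}|<\infty$.

(M2) $0<\inf\rho_t\le\sup\rho_t<4\min\{\lambda,\theta\}$, $\ \sum_{i=1}^r\alpha_{t,i}=1$ and $\inf_{t,i}\alpha_{t,i}>0$.

**Remark 3.1.** Condition (M1) implies $\inf_t t\beta_t>0$ and $\beta_{t+1}/\beta_t\to1$. It is not assumed in [1], but it holds for $\beta_t=ct^{-b}$ with $0<c<1$ and $0<b\le1$, including the choice $1/(10t)$ used there.

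We have made three corrections to the setting of [1]. We drop the conditions that keep $\beta_t$ away from $0$, which contradict $\beta_t\to0$. We bound $\alpha_{t,i}$ from below. We also identify the limit as $p$, which equals $P_\Gamma(0)$ when $\phi=0$ but not in general.

Put
$$h(x)=\tfrac12\sum_i\|\Psi_ix\|^2,\qquad\tilde h(x)=\tfrac12\sum_j\|\Delta_jB_jx\|^2,$$
$$\sigma^2(x)=\Big(\sum_i\|\Psi_ix\|\Big)^2+\Big(\sum_j\|B_j^*\Delta_jB_jx\|\Big)^2.$$
A quotient with denominator $\sigma=0$ is read as $0$. Throughout, $v_t=q_{t+1}-q_t$ and $\ell_t=\sum_{i=1}^s\|v_{t-i}\|$.

**Algorithm 3.1.** The method of [1] with coefficient set $K$.

**Initialization:** Take $q_{1-s},\dots,q_1\in\mathcal H_1$ and tolerances $\epsilon_t\in(0,\infty]$.

**Step 1:** Choose $\boldsymbol\xi_t\in K$ with $|\boldsymbol\xi_t|\ell_t\le\epsilon_t$, and put $w_t=q_t+\sum_{i=1}^s\xi_{i,t}v_{t-i}$.

**Step 2:** $y_t=w_t-\dfrac{\rho_th(w_t)}{\sigma^2(w_t)}\sum_i\Psi_iw_t$.

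**Step 3:** $z_t=y_t+\sum_i\alpha_{t,i}\frac{1-\varphi_i}2(U_iy_t-y_t)$.

**Step 4:** $u_t=z_t-\dfrac{\rho_t\tilde h(z_t)}{\sigma^2(z_t)}\sum_jB_j^*\Delta_jB_jz_t$.

**Step 5:** $q_{t+1}=\beta_t\phi(w_t)+(1-\beta_t)u_t$.

Given $\{\beta_t\}$, call $\{\epsilon_t\}$ *safe* for $K$ if $q_t\to p$ in norm for all data satisfying Assumption 1, all parameters satisfying (M2), all initial points and all choices allowed in Step 1.

**Theorem 3.1.** *Let $K\subset\mathbb R^s$ be a coefficient set and let (M1) hold.*

*(a) If $K\subset\Sigma$, then every sequence of tolerances is safe, including $\epsilon_t\equiv\infty$.*

*(b) If $K$ is tame and $K\not\subset\Sigma$, then every $\epsilon_t=o(\sqrt{\beta_t})$ is safe, and $\epsilon_t=c\sqrt{\beta_t}$ is not safe for any $c>0$.*

*(c) If $K$ is not tame, then every $\epsilon_t=o(\beta_t)$ is safe, and $\epsilon_t=c\beta_t$ is not safe for any $c>0$.*

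The convergence statement in (c) is the corrected result of [1]. We first collect the standard estimates for Steps 2–5 into one inequality. Let $T_t$ be the map $w_t\mapsto q_{t+1}$.

**Lemma 3.1.** *Under Assumptions 1 and 2 there are $\mu,\nu\in(0,\frac14]$ such that, for each $\eta>0$, all sufficiently large $t$ satisfy*
$$\|T_tw-p\|^2\le(1-2\mu\beta_t)\|w-p\|^2-2\nu\|T_tw-w\|^2+\eta\beta_t\qquad\text{for all }w\in\mathcal H_1.\tag{3.1}$$

**Proof.** Let $y,z,u$ be produced from $w$ by Steps 2–4. Inverse strong monotonicity gives
$$\Big\langle\sum_i\Psi_iw,w-p\Big\rangle\ge2\lambda h(w),\qquad\Big\langle\sum_jB_j^*\Delta_jB_jz,z-p\Big\rangle\ge2\theta\tilde h(z).$$
In particular, $h$ and $\tilde h$ vanish wherever $\sigma$ does. Expanding squares as in [1], we get
$$\begin{aligned}\|y-p\|^2&\le\|w-p\|^2-\rho_t(4\lambda-\rho_t)h(w)^2/\sigma^2(w),\\ \|z-p\|^2&\le\|y-p\|^2-\textstyle\sum_i\alpha_{t,i}\big(\frac{1-\varphi_i}2\big)^2\|U_iy-y\|^2,\\ \|u-p\|^2&\le\|z-p\|^2-\rho_t(4\theta-\rho_t)\tilde h(z)^2/\sigma^2(z).\end{aligned}$$
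Put $X=\|w-p\|$ and $\mathcal R=h(w)/\sigma(w)+\tilde h(z)/\sigma(z)+\sum_i\|U_iy-y\|$. By (M2), there are constants $\nu_0,C_0>0$ with
$$\|u-p\|^2\le X^2-\nu_0\mathcal R^2,\qquad\|y-w\|+\|z-y\|+\|u-z\|\le C_0\mathcal R.$$

Write $e=\phi(p)-p$ and $4\mu=1-\kappa^2$, and let $\beta=\beta_t\le\frac12$. Then
$$\begin{aligned}\|T_tw-p\|^2&\le\|\beta(\phi(w)-\phi(p))+(1-\beta)(u-p)\|^2+2\beta\langle e,T_tw-p\rangle\\&\le(1-4\mu\beta)X^2-\tfrac{\nu_0}2\mathcal R^2+2\beta\langle e,w-p\rangle+\nu\|T_tw-w\|^2+\beta^2\|e\|^2/\nu.\end{aligned}$$
Also $\|T_tw-w\|\le C_0\mathcal R+\beta(2X+\|e\|)$. Choosing $\nu\le\frac14$ with $6\nu C_0^2\le\nu_0/4$, we obtain, for a constant $C_1$,
$$\|T_tw-p\|^2+2\nu\|T_tw-w\|^2\le(1-4\mu\beta)X^2-\tfrac{\nu_0}4\mathcal R^2+2\beta\langle e,w-p\rangle+C_1\beta^2(1+X^2).$$
The last term is at most $\mu\beta X^2+\eta\beta/2$ for large $t$. So it suffices to show that, for large $t$ and all $w$,
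$$2\beta_t\langle e,w-p\rangle\le\mu\beta_tX^2+\tfrac{\nu_0}4\mathcal R^2+\tfrac\eta2\beta_t.$$

Suppose this fails at points $w^k$ and times $t_k\to\infty$. Then $\{w^k\}$ is bounded, $\mathcal R\to0$ along this sequence, and $\langle e,w^k-p\rangle>\eta/4$. Pass to a subsequence with $w^k\rightharpoonup x$. The corresponding points $y^k,z^k$ also converge weakly to $x$. Since $\sigma$ is bounded on bounded sets, $h(w^k)$, $\tilde h(z^k)$ and $U_iy^k-y^k$ tend to $0$. Demiclosedness gives $x\in\Gamma$. Then $\langle e,x-p\rangle\le0$ because $p=P_\Gamma\phi(p)$, which is a contradiction. □

**Proof of Theorem 3.1.** The negative statements are proved in Examples 4.1–4.3. For the positive ones, put $A_t=\|q_t-p\|^2$ and $W_t=\|w_t-p\|^2$.

*Part (a).* By convexity, $W_t\le\max_{0\le j\le s}A_{t-j}$. Put $Y_t=\big(\max_{0\le j\le s}A_{t-j}-\eta/(2\mu)\big)^+$. For large $t$, (3.1) gives $A_{t+1}-\eta/(2\mu)\le(1-2\mu\beta_t)Y_t$. Thus $Y_t$ is eventually nonincreasing, and
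$$Y_{t+s+1}\le\Big(1-2\mu\min_{0\le j\le s}\beta_{t+j}\Big)Y_t.$$
Since $\inf t\beta_t>0$, we get $Y_t\to0$. As $\eta$ is arbitrary, $A_t\to0$.

*Part (c).* Since $\|w_t-q_t\|\le\epsilon_t$, we have $W_t\le(1+\mu\beta_t)A_t+(1+1/(\mu\beta_t))\epsilon_t^2$. The last term is $o(\beta_t)$, so (3.1) and Lemma 2.1 give $A_t\to0$.

*Part (b).* Fix $L_0>0$, and put $\eta=\mu L_0/4$ and
$$D_t=A_{t+1}-A_t+\nu\|v_t\|^2.$$
The bound $\|w_t-q_t\|\le\epsilon_t$ gives
$$W_t\le A_t+2\langle q_t-p,w_t-q_t\rangle+\epsilon_t^2,\qquad 2W_t\ge A_t-2\epsilon_t^2,\qquad 2\|q_{t+1}-w_t\|^2\ge\|v_t\|^2-2\epsilon_t^2.$$
Insert these in (3.1), applied with $\eta/2$. As $\epsilon_t^2=o(\beta_t)$, for large $t$ we get
$$D_t\le2\sum_{i=1}^s\xi_{i,t}\langle q_t-p,v_{t-i}\rangle+\beta_t(\eta-\mu A_t).\tag{3.2}$$
In particular,
$$A_{t+1}\le A_t+2\epsilon_t\sqrt{A_t}+\eta\beta_t.\tag{3.3}$$
Moreover, $2\langle q_t-p,v_{t-i}\rangle-D_{t-i}=\langle2q_t-q_{t-i+1}-q_{t-i},v_{t-i}\rangle-\nu\|v_{t-i}\|^2$, so
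$$|2\langle q_t-p,v_{t-i}\rangle-D_{t-i}|\le3\|v_{t-i}\|\sum_{j=1}^i\|v_{t-j}\|.\tag{3.4}$$

For a time $T$, write $\beta=\beta_T$ and $T^+=T+\lceil1/(4M\beta)\rceil$.

**Claim.** There is $\chi>0$ such that, for all large $T$ and all $L\ge\max\{L_0,A_T\}$, we have $A_N\le2L$ for $T\le N\le T^+$, and $A_{T^+}\le(1-\chi)L$.

Iterating the claim gives $\limsup A_t\le2L_0$. Since $L_0$ is arbitrary, this proves (b).

In proving the claim, $o(1)$ refers to $T\to\infty$, uniformly in $L\ge L_0$. By (M1), for $T\le t\le T^++s$ we have $\beta/2\le\beta_t\le2\beta$ and $\epsilon_t\le\delta\sqrt\beta$, where $\delta=o(1)$.

Fix $N\in[T,T^+]$. Let $S\in[T,N]$ be the smallest index such that $A_t\ge L/2$ for $S\le t<N$. Either $S=T$, or $A_{S-1}<L/2$ and hence $A_S\le(\frac12+o(1))L$ by (3.3). In both cases $A_S\le L$, and (3.3) gives $A_t\le2L$ for $S\le t<S+s$.

Put $s_t=\min\{s,t-S\}$ and $\ell_t'=\sum_{i=1}^{s_t}\|v_{t-i}\|$. In (3.2), use (3.4) for $i\le s_t$ and the Cauchy–Schwarz inequality for the other $i$. For $S\le t<N$ this gives
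$$D_t-\sum_{i=1}^{s_t}\xi_{i,t}D_{t-i}\le-\frac{\mu L}8\beta+3\delta\sqrt\beta\,\ell_t'+2\delta\sqrt{2L\beta}\,\mathbf 1_{\{t<S+s\}}.$$
Multiply by the nonnegative weights of Lemma 2.3 and sum over $S\le t<N$. With $\Omega=\beta\sum\omega_t$ and $Q=\sum\|v_t\|^2$, we obtain
$$A_N-A_S+\nu Q\le-\frac{\mu L}8\Omega+3\delta\sum\sqrt\beta\,\omega_t\ell_t'+\delta\sum_{t<S+s}2\sqrt{2L\beta}\,\omega_t.\tag{3.5}$$

Let $E$ be the set of $t\in[S,N)$ with $\ell'_t>s\sqrt\beta$. If $t\in E$, then $\|v_k\|>\sqrt\beta$ for some $k\in[\max\{S,t-s\},t)$. The safeguard forces $|\boldsymbol\xi_u|\le\delta$ for $k<u\le k+s$. So $E$ is covered by quiet blocks once $\delta\le\delta_0$. By Lemma 2.3(iii),
$$\sum\sqrt\beta\,\omega_t\ell_t'\le s\Omega+\sum_{t\in E}\big(\beta\omega_t^2+(\ell_t')^2\big)\le(s+C)\Omega+s^2Q.$$
The singleton case of the same statement gives $2\sqrt{2L\beta}\,\omega_t\le2L+\beta\omega_t^2\le2L+C\Omega$.

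The last two terms of (3.5) are therefore at most $o(1)(\Omega+Q+L)$. For large $T$ we conclude that
$$A_N\le A_S+o(1)L-\frac{\mu L}{16}\Omega.$$
This gives $A_N\le2L$. Now let $N=T^+$. If $S>T$, then $A_N\le(\frac12+o(1))L$. If $S=T$, then $\Omega\ge1/(4MC)$ by Lemma 2.3(ii). In either case the claim follows. □

We next consider a method in which nothing is left to choose in Step 1. Its coefficients are constants, clipped at the bound used in [1, Algorithm 3.2].

**Algorithm 3.2.** A clipped three-step method.

Take $s=3$, $d>3$ and $(\bar\xi_1,\bar\xi_2,\bar\xi_3)=(0.8,\,0.9,\,0.5)$. Run Algorithm 3.1 with
$$\xi_{i,t}=-\min\Big\{\bar\xi_i,\ \frac{t-1}{t+d-1},\ \frac{\epsilon_t}{\ell_t}\Big\},$$
where $\epsilon_t/0=\infty$.

**Theorem 3.2.** *Let Assumption 2 hold.*

*(a) If $\epsilon_t=o(\beta_t)$, or if $\epsilon_t\equiv\infty$, then Algorithm 3.2 converges in norm to $p$ for all data satisfying Assumption 1 and all initial points.*

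*(b) Suppose that $0<\epsilon_t<\infty$, $\epsilon_t\to0$, $\epsilon_{t+1}/\epsilon_t\to1$ and $\epsilon_t/\beta_t\to\infty$. Then there are data on $\mathbb R^2$ satisfying Assumption 1, with continuous mappings and $\Gamma=\{0\}$, and initial points for which $\|q_t\|\to\infty$.*

**Proof.** Part (b) is Example 4.4. The case $\epsilon_t=o(\beta_t)$ follows from the proof of Theorem 3.1(c), which applies to any coefficients.

Let $\epsilon_t\equiv\infty$. For large $t$,
$$w_t=0.2q_t-0.1q_{t-1}+0.4q_{t-2}+0.5q_{t-3}.\tag{3.6}$$
With $A_t,W_t$ as before, define $Z_t=W_t+0.04\sum_{i=1}^3\|v_{t-i}\|^2$ and
$$\mathcal P_t=A_t+0.8A_{t-1}+0.9A_{t-2}+0.5A_{t-3}-0.06\|v_{t-2}\|^2-0.14\|v_{t-3}\|^2+0.05\|q_{t-1}-q_{t-3}\|^2.$$
The identity $W_t=\sum_jc_jA_{t-j}-\sum_{i<j}c_ic_j\|q_{t-i}-q_{t-j}\|^2$ gives
$$\mathcal P_{t+1}=\mathcal P_t+A_{t+1}-Z_t-0.02\|v_{t-3}\|^2-0.03\|q_t-q_{t-2}\|^2-0.1\|q_t-q_{t-3}\|^2.\tag{3.7}$$

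This holds for an arbitrary sequence $\{q_t\}$ if $w_t$ is defined by (3.6). Apply it to the sequence that equals $p$ after time $t$. That sequence has $\mathcal P_{t+4}=0$, so $\mathcal P_t\ge Z_t\ge0$.

The vectors $q_{t-j}-p$, $0\le j\le3$, are fixed linear combinations of $w_t-p,v_{t-1},v_{t-2},v_{t-3}$. Hence $A_t\le CZ_t$ and $\mathcal P_t\le CZ_t$ for an absolute constant $C\ge1$. By (3.1) and (3.7), for large $t$,
$$\mathcal P_{t+1}\le\mathcal P_t-2\mu\beta_tZ_t+\eta\beta_t\le(1-2\mu\beta_t/C)\mathcal P_t+\eta\beta_t.$$
Lemma 2.1 gives $\mathcal P_t\to0$, and so $A_t\to0$. □

For boxes, the criterion of Theorem 3.1 has a closed form.

**Corollary 3.1.** *Let $K=\prod_{i=1}^s[-a_i,b_i]$ with $a_i,b_i\ge0$. Then $K$ is tame if and only if*
$$\sum_{i=1}^s(a_i+b_i)\le1.$$
*In particular, under (M1), every $\epsilon_t=o(\sqrt{\beta_t})$ is safe for $[-\bar\xi,\bar\xi]^s$ if $\bar\xi\le1/(2s)$, while no $\epsilon_t=c\beta_t$ with $c>0$ is safe if $\bar\xi>1/(2s)$.*

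**Proof.** Put $a=\sum a_i$ and $b=\sum b_i$. Suppose first that $a+b\le1$. Then $|g_n|\le1$ by induction. If $a=0$, there is clearly no recoil. If $a>0$, sum the inequalities $g_j^-\le\sum_i(b_ig_{j-i}^-+a_ig_{j-i}^+)$ over $j\le n$. This gives $(1-b)\sum_{j\le n}g_j^-\le a\sum_{j\le n}g_j^+$. Since $1-b\ge a$, we get $x_n\ge0$.

Now suppose that $a+b>1$. If $a=0$, the constant coefficients $b_i$ give velocities with generating function $1/(1-\sum b_iz^i)$. It has a pole in $(0,1)$, so the velocities are unbounded.

If $a>0$, take $\xi_{i,n}=-a_i$ for $i=n$ and $\xi_{i,n}=b_i$ otherwise. Then $g_n\le0$ for $n\ge1$, and $H=-\sum_{n\ge1}g_n$ satisfies $H=a+bH$. So either $H=\infty$, or $b<1$ and $H=a/(1-b)>1$. In both cases $K$ has recoil. □

The counterexamples to follow for Theorem 3.1 use $\boldsymbol\xi_t=0$ up to an arbitrarily late time. For $K=[-\frac34,\frac34]^s$ they therefore also respect the bound $(t-1)/(t+d-1)$ imposed in [1]. Thus $o(\beta_t)$ cannot be replaced by $O(\beta_t)$ in either the one-step or the multi-step algorithm of [1].

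## 4. Examples

In Examples 4.1–4.3 we take $r=m=1$, $U_1=I$, $\Delta_1=0$, $\phi=0$ and $\lambda=\theta=1$. Writing $\Psi=\Psi_1$, the method becomes
$$q_{t+1}=(1-\beta_t)(w_t-\gamma_t\Psi w_t),\qquad\gamma_t=\rho_t/2.$$
Condition (M2) holds whenever $\gamma_t$ takes finitely many values in $(0,2)$.

A *plain step* has $\boldsymbol\xi_t=0$ and $\gamma_t=\frac12$. It is a bijection, because $\Psi/2$ is a contraction. By using plain steps and choosing $q_1$, we may therefore prescribe $q_{t_0}$ at any time $t_0$. We always choose $t_0$ last, and large. Recall that $\beta_{t+1}/\beta_t\to1$.

**Example 4.1** (recoil, $\epsilon_t=c\beta_t$). Let $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n\in K$ generate a free motion with $x_n<0$. Choose $\bar\gamma>0$ with $\bar\gamma|x_j|\le\frac14$ for $0\le j\le n$, and put $b=c/(2sR)$. On $\mathbb R$, let $\Psi x=(x-a)^+$, where $a>0$ is small. Then $\Gamma=(-\infty,a]$ and $p=0$.

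A *cycle* consists of $s$ steps with $(\boldsymbol\xi,\gamma)=(0,\gamma_0)$, one step with $(0,\bar\gamma)$, and $n$ steps with $(\boldsymbol\zeta_j,\gamma_0)$. A cycle starting at time $T$ uses no point before $q_T$.

Suppose that $e:=q_T-a\ge b\beta_T/4$, and put $\tilde q_t=(q_t-a)/e$ and $\tilde w_t=(w_t-a)/e$. While $\tilde w_t>0$,
$$\tilde q_{t+1}=(1-\beta_t)(1-\gamma_t)\tilde w_t-\beta_ta/e,\qquad0\le\beta_ta/e\le8a/b.$$
If $\gamma_0$, $\beta_t$ and $\beta_ta/e$ are replaced by $0$, then $\tilde q$ stays at $1$ for $s$ steps and then takes the values $1-\bar\gamma x_j$, $0\le j\le n$. All values of $\tilde q$ and $\tilde w$ lie in $[\frac34,\frac54]$, and the final value of $\tilde q$ exceeds $1$.

By continuity, we can fix small $\gamma_0,a>0$ and $\chi>0$ so that the following hold for large $T$:

- During a cycle, $\tilde q$ and $\tilde w$ stay in $[\frac12,\frac32]$, and the cycle ends with $\tilde q\ge1+\chi$.
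- A plain step multiplies $q_T-a$ by a factor in $[\frac13,\frac23]$.

Start from $q_{t_0}=a+b\beta_{t_0}$. Perform a cycle if $q_T-a\le b\beta_T$ and a plain step otherwise, and repeat. The ratio $(q_T-a)/(b\beta_T)$ stays in $[\frac14,2]$ at the decision times. Whenever $\boldsymbol\xi_t\ne0$, we have $|\boldsymbol\xi_t|\ell_t\le Rsb\beta_T\le c\beta_t$. So the run is admissible, and $q_t\to a\ne p$.

**Example 4.2** (unbounded velocities, $\epsilon_t=c\beta_t$). Suppose that $K$ is not tame but has no recoil. By Lemma 2.2(ii), $K\subset[0,\infty)^s$. Take $\Psi=0$ on $\mathbb R$, so that $p=0$. The leftward increments $d_t=q_t-q_{t+1}$ satisfy
$$d_t=(1-\beta_t)\sum_i\xi_{i,t}d_{t-i}+\beta_tq_t.$$

Since the velocities are unbounded, the reset string can be extended to a string of some length $n$ that multiplies the latest free velocity by at least $8$. Call this string a cycle. During a cycle starting at a large time $T$, linearity gives
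$$d_t=G_td_{T-1}+\sum_{k=T}^tG_{t,k}\beta_kq_k,\qquad0\le G_t,G_{t,k}\le C,\qquad G_{T+n-1}\ge4,\tag{4.1}$$
with $C\ge1$ depending only on $K$.

Let $b>0$ and $a=b/(24n^2C)$. Suppose that $0<d_{T-1}\le b\beta_{T-1}$ and $|q_T|\le2a$. Inductively, the increments are $O(\beta_T)$ and $|q_t|\le3a$ throughout the cycle. The sum in (4.1) then has modulus at most $b\beta_T/(4n)$.

If the final ratio $d_t/\beta_t$ would exceed $b$, shrink the last coefficient vector until the ratio equals $b$. This is possible because $K$ is star-shaped and the zero vector gives a ratio of at most $3a<b$. From (4.1) we obtain two facts:

- A cycle during which $q_t\ge0$ has nonnegative increments $d_t$. It either raises the ratio to $b$ or at least doubles it.
- A cycle that starts with ratio $b$ ends with ratio $b$, and moves $q$ to the left by at least $b\beta_T/2$.

Start at a late time with $q\in[a,2a]$ and take $s$ plain steps. The ratio is then in $[a/2,2a]$. It reaches $b$ after a bounded number of cycles, during which $q$ stays positive. Since $\inf t\beta_t>0$, further cycles carry $q$ into $[-2a,-a]$. Now reverse signs and repeat indefinitely.

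All increments have modulus at most $C'b\beta_t$, with $C'$ depending only on $K$. So the run is admissible for small $b$, and $\{q_t\}$ does not converge. Together with Example 4.1, this proves the negative statement of Theorem 3.1(c).

**Example 4.3** ($K$ tame, $K\not\subset\Sigma$, $\epsilon_t=c\sqrt{\beta_t}$). We use the fact that an oscillation across a valley can produce a second-order drift along it, an effect known for gradient descent [3].

Write points of $\mathbb R^2$ as $x=(x',x'')$. Let $\Psi=P_D$, where $D=\{x:x'\le-(x'')^2\}$. Then $\Psi$ is $1$-ism, $\Gamma=[0,\infty)\times\{0\}$ and $p=0$. For $x'>0$,
$$\Psi x=(-k^2,k),\qquad\text{where }x''=k(1+2x'+2k^2).$$
Near the origin, the second coordinate of $w_t$ is therefore multiplied by nearly $1-\gamma_t$.

Pick $\boldsymbol\xi\in K\setminus\Sigma$. Its weights satisfy $\Lambda:=\sum_j|c_j|>1$. A cycle starting at $T$ first takes $s$ steps with zero inertia and $\gamma_t\in\{\gamma_0,2-\gamma_0\}$. These are chosen so that the nonzero numbers $c_jq''_{T+s-j}$, $0\le j\le s$, have one sign. The cycle ends with one step using $(\boldsymbol\xi,\gamma_0)$.

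By continuity, we can fix a small $\gamma_0$ and a small half-disc $\{x'>0,\ \|x\|<\varrho\}$ such that, for large $T$ and as long as the points stay in the half-disc:

- During a cycle, $|q''|$ and $|w''|$ lie between $\frac12|q''_T|$ and $2\Lambda|q''_T|$, and the cycle ends with $|q''|\ge\frac{1+\Lambda}2|q''_T|$.
- A plain step multiplies $q''$ by a factor in $[\frac13,\frac23]$.
- The value $k_t$ of $k$ at $w_t$ satisfies $|w_t''|/2\le|k_t|\le|w_t''|$.

For small $b>0$, put $a_1=\gamma_0b^2/1000$ and $a_2=100\Lambda^2b^2$, with $3a_2<\varrho$. Start from $q_{t_0}=(a_1,b\sqrt{\beta_{t_0}})$. Perform a cycle if $|q''_T|\le b\sqrt{\beta_T}$ and a plain step otherwise. We claim that at every decision time
$$\tfrac14\le\frac{|q_T''|}{b\sqrt{\beta_T}}\le3\Lambda,\qquad\frac{a_1}2\le q_T'\le2a_2.\tag{4.2}$$

Assume (4.2) at $T$. Until the next decision time,
$$v'_t=\sum_i\xi_{i,t}v'_{t-i}+f_t,\qquad f_t=(1-\beta_t)\gamma_tk_t^2-\beta_tw_t',$$
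and no increment before $T$ is used. Step by step we find $v'_t=O(\beta_T)$ and $w'_t=q'_T+o(1)$, so the points stay in the half-disc. The three properties above then preserve the first part of (4.2). They also give
$$2a_1\beta_t\le(1-\beta_t)\gamma_tk_t^2\le a_2\beta_t/2.$$

If $q'_T\le a_1$, all $f_t$ are positive, so the total change of $q'$ is nonnegative by Lemma 2.3(i). If $q'_T\ge a_2$, it is nonpositive in the same way. In every case the change is $o(1)$, so the second part of (4.2) is preserved.

Finally, $|\boldsymbol\xi_t|\ell_t\le Rs(4\Lambda b+o(1))\sqrt{\beta_t}\le c\sqrt{\beta_t}$ for small $b$. The run is admissible and $q_t\not\to p$. This proves the negative statement of Theorem 3.1(b).

**Example 4.4** (divergence caused by the safeguard). Let $\epsilon_t$ be as in Theorem 3.2(b). We construct a sequence in $\mathbb R^2$ with $\|q_t\|\to\infty$ such that the points $w_t$ computed by the rule of Algorithm 3.2 are pairwise distinct and satisfy
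$$\langle w_t-q_{t+1},n_t\rangle>\frac{\beta_t}{1-\beta_t}\|q_{t+1}\|,\qquad n_t=\frac{q_{t+1}}{\|q_{t+1}\|}.\tag{4.3}$$

*Such a sequence is an orbit.* Put $u_t=q_{t+1}/(1-\beta_t)$. Then (4.3) says that $\langle w_t,u_t\rangle>\|u_t\|^2$. Choose disjoint closed discs of radius at most $1$, centred at the $w_t$, on which $\langle x,u_t\rangle>\|u_t\|^2$. They form a locally finite family, since $\|w_t\|\to\infty$.

On the $t$-th disc put $Ux=\psi_t(x)u_t$, where $\psi_t$ is continuous with values in $[0,1]$, equals $1$ at $w_t$, and vanishes on the boundary. Put $Ux=0$ elsewhere. Then $U$ is continuous, $Fix(U)=\{0\}$, and $\langle x-Ux,Ux\rangle\ge0$ for all $x$. So $U$ is $(-1)$-demimetric and $I-U$ is demiclosed at $0$.

Take $r=m=1$, $U_1=U$, $\varphi_1=-1$, $\Psi_1=0$, $\Delta_1=0$ and $\phi=0$. The method becomes $q_{t+1}=(1-\beta_t)Uw_t$, and it reproduces the sequence.

*Construction.* Let $R_t=\inf_{k\ge t}\sqrt{\epsilon_k/\beta_k}$. This sequence is nondecreasing, tends to infinity, and satisfies $R_t\beta_t=o(\epsilon_t)$.

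For a large $t_0$, put $q_{t_0}=(2,0)$ and proceed in cycles of five steps. In the cycle starting at $T$, let $\tau=\epsilon_T/200$ and change the norm of $q$ successively by
$$-\tau,\qquad-\tau,\qquad-100\tau,\qquad81\tau,\qquad\begin{cases}25\tau&\text{if }\|q_T\|\le R_T,\\21\tau&\text{otherwise.}\end{cases}$$
The first four steps keep the direction of $q$. The fifth also rotates it through the angle $\epsilon_T^{2/3}/\|q_T\|$.

For $1\le t<t_0$, put $q_t$ on the positive first axis, with
$$\|q_t\|=\frac{\|q_{t+1}\|}{1-\beta_t}+1+2\sup_k\epsilon_k.$$
Let all initial points equal $q_1$. Since $\|w_t-q_t\|\le\epsilon_t$, inequality (4.3) holds for $t<t_0$, and $w_1,\dots,w_{t_0}$ are distinct.

A cycle raises the norm by $4\tau$ if $\|q_T\|\le R_T$, and leaves it unchanged otherwise. Hence $1\le\|q_t\|\le R_t+1$ for $t\ge t_0$. Also $\|q_t\|\to\infty$, since the sum of $\epsilon_T$ over the cycles diverges. In particular, the right side of (4.3) is $o(\tau)$.

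*Verification of (4.3).* We have $w_t-q_{t+1}=\sum_i\xi_{i,t}v_{t-i}-v_t$. The size of the rotation gives
$$\langle v_k,n_t\rangle=\|q_{k+1}\|-\|q_k\|+O(\epsilon_t^{4/3})\qquad(t-3\le k\le t).$$

- In the first three steps of any cycle after the first, $\ell_t$ includes the preceding rotation, whose length is asymptotic to $\epsilon_t^{2/3}$. The safeguard makes $|\boldsymbol\xi_t|=O(\epsilon_t^{1/3})$. The left side of (4.3) is therefore at least $\tau-o(\tau)$.
- In the first three steps of the first cycle, the earlier increments point towards the origin and the coefficients are negative. The left side is at least $\tau$.
- In the fourth and fifth steps, $\ell_t\le182\tau<\epsilon_t$, so no coefficient is clipped. In the fourth step the left side is $(80+0.9+0.5-81)\tau+o(\tau)=0.4\tau+o(\tau)$. In the fifth it is at least $(-64.8+90+0.5-25)\tau+o(\tau)=0.7\tau+o(\tau)$.

So (4.3) holds for all $t$ if $t_0$ is large.

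*Distinctness.* For $t>t_0$, we may successively move $q_t$ by less than $\epsilon_t^2$. This changes the lower bounds above only by $o(\tau)$.

With the earlier points fixed, $w_t$ is an injective function of $q_t$ on this small disc. Indeed, without clipping, $w_t$ is $0.2q_t$ plus a constant. With clipping, $w_t=q_t-\epsilon_t(q_t-q_{t-3})/\ell_t$, and the last term is Lipschitz in $q_t$ with constant at most $2\epsilon_t/\min\ell_t<1$, the minimum being over the disc. We can therefore make $w_t$ differ from $w_1,\dots,w_{t-1}$. This proves Theorem 3.2(b).

## 5. Conclusion

Under (M1), we have determined the sharp worst-case order of the safeguard (1.3) for every bounded star-shaped set of inertial coefficients. When negative coefficients are present, it is recoil that decides whether $o(\beta_t)$ is needed. We have also shown that convergence does not depend monotonically on the tolerance: a method can converge with a tight safeguard and with none, and diverge with an intermediate one.

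The negative parts of Theorem 3.1 choose the coefficients and relaxation parameters adversarially. Theorem 3.2(b) uses a fixed rule, but its demimetric mapping depends on the parameter sequences and is not nonexpansive. We have not treated viscosity parameters that violate (M1), or safeguards that bound each inertial term separately.
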